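# High-dimensional Location Estimation via a Gaussian Change of Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

Location estimation asks for the translation $\lambda$ of a known distribution $f$ on $\mathbb R^d$, given $n$ samples from the translated distribution. Gupta, Lee and Price proved that one Newton step on a Gaussian-smoothed likelihood has finite-sample error close to that of $\mathcal N(0,\frac1n\mathcal I_R^{-1})$, where $\mathcal I_R$ is the smoothed Fisher information. We (1) give a short proof of their theorem, for the same estimator and the same sample size, and (2) lower the coefficient of the confidence term from $4$ to the Gaussian value $\sqrt2$. One Taylor expansion and one Hölder inequality replace the nine statements by which they control the variance and tails of the shifted score. Along the way we prove their norm bound for subgamma vectors in a few lines, with better constants.

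## 1. Introduction

Let $f$ be a known distribution on $\mathbb R^d$, and let $f^\lambda$ be its translate by an unknown vector $\lambda$. Location estimation is the task of recovering $\lambda$ from $n$ independent samples of $f^\lambda$.

For regular $f$ with Fisher information $\mathcal I$, the error of the maximum likelihood estimate (MLE) is asymptotically $\mathcal N(0,\frac1n\mathcal I^{-1})$. With probability $1-\delta$, such a Gaussian vector has norm at most

$$
\sqrt{\frac{\operatorname{Tr}(\mathcal I^{-1})}{n}}+\sqrt{\frac{2\|\mathcal I^{-1}\|\log\frac1\delta}{n}}. \tag{1}
$$

At a fixed $n$, no estimator achieves (1) for every $f$, because $\mathcal I$ can come from features too fine for $n$ samples to resolve. Gupta, Lee, Price and Valiant (2022) addressed this in one dimension by adding Gaussian noise to both the model and the data. Gupta, Lee and Price (2023a), henceforth GLP, treated every dimension. Their main theorem approaches (1) with $\mathcal I$ replaced by the Fisher information $\mathcal I_R$ of $f*\mathcal N(0,R)$. Most of their proof is a pointwise study of the smoothed density and its score.

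**Our results.** We show that the pointwise study can be omitted.

**Theorem 1.1 (High-dimensional MLE).** *There is a universal constant $c_0$ with the following property. Let $f$ have covariance $\Sigma$, let $0<r^2\le\|\Sigma\|$, and put $R=r^2I_d$. Let $M\succeq0$ be nonzero, and put $T=M^{1/2}\mathcal I_R^{-1}M^{1/2}$. Suppose that $0<\delta<1$, $\gamma\ge2$, and*

$$
n\ge c_0\gamma^4\left(\frac{\|\Sigma\|}{r^2}\right)^2\left(\log\frac4\delta+d_{\rm eff}(T)+\frac{d_{\rm eff}(\Sigma)^2}{d_{\rm eff}(T)}\right). \tag{2}
$$

*Then, with probability at least $1-\delta$, Algorithm 2 returns $\hat\lambda$ with*

$$
\|\hat\lambda-\lambda\|_M\le\left(1+\frac2\gamma\right)\left(\sqrt{\frac{\operatorname{Tr}(T)}{n}}+\sqrt{\frac{2\|T\|\log\frac4\delta}{n}}\right).
$$

This contains GLP's main theorem in its formal version, their Theorem B.16. The algorithm and condition (2) are theirs. Their statement has $4$ in place of $\sqrt2$, and it also imposes an upper bound on $\gamma$. Their informal Theorems 1.2 and 4.1 follow by taking $\gamma$ constant.

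The proof imports one result: the guarantee of the mean estimator that the algorithm calls in its first step. GLP import the same result. We prove everything else, including the following form of their concentration inequality.

Call a random vector $\xi$ *$(A,C)$-subgamma* if $\mathbb E\,e^{\langle v,\xi\rangle}\le e^{v^\top Av/2}$ whenever $\|Cv\|\le1$. Here $A\succeq0$ and $C$ are matrices.

**Theorem 1.2 (Norm concentration).** *Let $\xi$ be $(A,C)$-subgamma, and put $S=\sqrt{\operatorname{Tr}(A)}$. For every $t>0$,*

$$
\mathbb P\big[\|\xi\|\ge S+t\big]\le2\exp\left(-\min\left\{\frac{t^2}{2\|A\|},\ \frac{t}{8\|C\|},\ \frac{t(S+t)}{8\|C\|_F^2}\right\}\right).
$$

In GLP's Theorem 5.1 the three entries are $\frac{t^2}{16\|A\|}$, $\frac{t}{16\|C\|}$ and $\frac{2tS+t^2}{16\|C\|_F^2}$, so that theorem follows as well.

### 1.1 Notation

The smoothed density is $f_R=f*\mathcal N(0,R)$. Its score is $s_R=\nabla\log f_R$, and $\mathcal I_R=\mathbb E_{X\sim f_R}[s_R(X)s_R(X)^\top]$.

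We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For $A\succeq0$, we put $\|v\|_A=\sqrt{v^\top Av}$ and $d_{\rm eff}(A)=\operatorname{Tr}(A)/\|A\|$. For a real random variable $a$, we put $\|a\|_{L^p}=(\mathbb E|a|^p)^{1/p}$. The symbol $\lesssim$ hides a universal constant, and $1/0=\infty$.

## 2. Related work

The closest work is GLP, and we know of no other proof of their theorem. Later work on finite-sample location estimation in one dimension covers unknown symmetric distributions (Gupta, Lee and Price, 2023b), two-point testing rates (Compton and Valiant, 2025) and instance-optimal adaptation (Wang and Gao, 2026).

Our two facts about Gaussian smoothing are classical: Tweedie's formula for the score (see Efron, 2011), and the likelihood ratio of a Gaussian shift. Both appear in GLP's Lemma B.1. Bounding moments of the score by Jensen's inequality is also standard. GLP do this for the fourth moment, and Chewi et al. (2025) do it for exponential moments in the analysis of diffusion models.

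Hsu, Kakade and Zhang (2012) bounded the norm of a subgaussian vector by averaging its moment generating function over a Gaussian argument, and GLP follow them. Spokoiny (2013) restricted this average to the region where the hypothesis holds and then completed the square. Monotonicity of $\cosh$ is used to clip the vector in GLP and in Spokoiny (2023, Lemma 2.6). The latter paper already obtains Gaussian quantiles of the kind in our Corollary 4.1, with prefactor $3$.

Section 4 is a rearrangement of these ideas. Its one change is to apply the monotonicity to the averaged function, so that the vector needs no clipping or slicing. PAC-Bayesian inequalities offer another route to such bounds (Catoni and Giulini, 2017; Zhivotovskiy, 2021).

## 3. High-dimensional location estimation

This section recalls GLP's estimator and outlines our analysis. Appendix A gives the complete proof. The local algorithm refines an initial estimate by one Newton step.

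> **Algorithm 1: Local MLE** (GLP, Algorithm 3)
>
> **Input:** $f$, $R$, samples $x_1,\dots,x_N$ from $f^\lambda$, and an initial estimate $\lambda_1$.
>
> 1. Add independent $\mathcal N(0,R)$ noise to each $x_i$, obtaining $x_i'$.
> 2. Return $\hat\lambda=\lambda_1-\frac1N\sum_{i=1}^N\mathcal I_R^{-1}s_R(x_i'-\lambda_1)$.

Take $r=1$, and write $\epsilon=\lambda_1-\lambda$ and $\kappa=1+\|\Sigma\|$. The algorithm averages copies of $s_R(X-\epsilon)$ with $X\sim f_R$. We must control (I) the distance from the mean of this vector to $\mathcal I_R\epsilon$, and (II) the fluctuation of the average around that mean.

We move the shift onto the added Gaussian noise, where it becomes an explicit likelihood ratio. Cauchy–Schwarz then settles (I). For (II), we expand the moment generating function at a vector $u$. Hölder's inequality shows that the variance term $\|u\|_{\mathcal I_R}^2$ is inflated by a factor of at most

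$$
1+8\sqrt\kappa\,(\|u\|+\|\epsilon\|).
$$

Norm concentration only uses vectors with $\|u\|\lesssim\sqrt{\kappa(d_{\rm eff}(T)+\log\frac4\delta)/N}$. For these vectors, condition (2) makes the factor $1+O(1/\gamma)$.

**Getting an initial estimate.** The global algorithm starts from a subgaussian mean estimator. Lugosi and Mendelson (2019) constructed the first one. GLP use the efficient versions, whose guarantee is as follows.

**Theorem 3.1 (Hopkins, 2020; Cherapanamjeri, Flammarion and Bartlett, 2019).** *There are universal constants $c_1,c_2$ such that, for $0<\delta\le\frac12$ and $m\ge c_2\log\frac1\delta$, some estimator has the following guarantee. Given $m$ independent samples from any distribution on $\mathbb R^d$ with covariance $\Sigma$, with probability at least $1-\delta$ its Euclidean distance from the mean is at most*

$$
c_1\left(\sqrt{\frac{\operatorname{Tr}(\Sigma)}{m}}+\sqrt{\frac{\|\Sigma\|\log\frac1\delta}{m}}\right).
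$$

> **Algorithm 2: Global MLE** (GLP, Algorithm 4)
>
> **Input:** $f$, $R$, $\delta$, $\gamma$, and $n$ samples from $f^\lambda$.
>
> 1. Run the estimator of Theorem 3.1 on the first $\lfloor n/\gamma\rfloor$ samples, with failure probability $\delta/2$. Subtract the known mean of $f$ to obtain $\lambda_1$.
> 2. Return the output of Algorithm 1 on the remaining samples, started at $\lambda_1$.

**Comparison to prior work.** Our proof of (I) is the argument of GLP's Lemmas B.2 and B.3, with a Gaussian integral evaluated exactly instead of by cases.

The main saving is in (II). GLP prove a covariance perturbation bound, a bound on the Jacobian of the score, and several pointwise comparisons between translates of the density. From these they bound every moment of the score, first unshifted and then shifted. This occupies their statements B.4–B.12, all of which are replaced by part (II) of our Lemma A.2.

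Our local lemma needs $N$ quadratic in $\kappa$, whereas their Lemma B.14 is stated with linear dependence. This costs nothing in the main theorem, where the initial estimate already makes (2) quadratic in $\kappa$.

## 4. Norm concentration for subgamma vectors

We prove Theorem 1.2 by applying Markov's inequality to a Gaussian average of $e^{\langle v,\xi\rangle}$, restricted to those $v$ that the hypothesis covers.

*Proof of Theorem 1.2.* If $A=0$, then $\mathbb E\cosh\langle v,\xi\rangle\le1$ for all small $v$, so $\xi=0$ almost surely. Otherwise put

$$
\rho=S+t,\qquad b=\min\left\{\frac{t}{\rho\|A\|},\ \frac1{4\rho\|C\|},\ \frac1{4\|C\|_F^2}\right\}.
$$

With $v\sim\mathcal N(0,bI_d)$, define

$$
F(y)=\mathbb E_v\big[e^{\langle v,y\rangle}\mathbf 1_{\|Cv\|\le1}\big]=e^{b\|y\|^2/2}\,\mathbb P_v\big[\|C(v+by)\|\le1\big].
$$

The second form comes from completing the square.

**Lower bounding $F$.** If $\|y\|=\rho$, then $b\|Cy\|\le\frac14$. Also $\mathbb P[\|Cv\|>\frac34]\le\frac{16}9b\|C\|_F^2<\frac12$. Hence $F(y)\ge\frac12e^{b\rho^2/2}$. By the symmetry of $v$, the exponential in the definition of $F$ may be replaced by $\cosh$. So $F$ is nondecreasing along rays from the origin, and the same lower bound holds whenever $\|y\|\ge\rho$.

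**Upper bounding $\mathbb EF(\xi)$.** We have $1-b\|A\|\ge S/\rho>0$. Fubini's theorem, the hypothesis and the inequality $-\log(1-z)\le z/(1-z)$ give

$$
\mathbb EF(\xi)\le\mathbb E_v\,e^{v^\top Av/2}=\det(I_d-bA)^{-1/2}\le\exp\left(\frac{bS^2}{2(1-b\|A\|)}\right)\le e^{b\rho S/2}.
$$

Markov's inequality now gives $\mathbb P[\|\xi\|\ge\rho]\le2e^{-b\rho t/2}$, which is the stated bound. ∎

For location estimation we only need the range in which the tail is Gaussian.

**Corollary 4.1.** *Let $A\succeq0$ be nonzero and let $\ell>0$. Suppose that $\log\mathbb E\,e^{\langle v,\xi\rangle}\le\frac12\|v\|_A^2$ whenever $\|v\|_A\le6\sqrt{d_{\rm eff}(A)+\ell}$. Then, with probability at least $1-2e^{-\ell}$,*

$$
\|\xi\|\le\sqrt{\operatorname{Tr}(A)}+\sqrt{2\|A\|\ell}.
$$

*Proof.* Rescale so that $\|A\|=1$, and put $g=6\sqrt{S^2+\ell}$. Apply Theorem 1.2 with $C=A^{1/2}/g$ and $t=\sqrt{2\ell}$. The entries of the minimum are $\ell$, $tg/8$ and $t(S+t)g^2/(8S^2)$. The last two are at least $\ell$ because $g\ge6\sqrt\ell$ and $g\ge6S$. ∎

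## 5. Conclusion and Future Work

We have derived GLP's high-dimensional guarantee from a Gaussian change of measure and elementary moment inequalities. The bound now has the constants of the Gaussian tail (1). Neither leading constant can be lowered for this estimator, since for Gaussian $f$ Algorithm 1 has error distributed exactly as $\mathcal N(0,\frac1N\mathcal I_R^{-1})$.

We have not revisited GLP's separate one-dimensional theorem, which starts from a sample quantile and assumes no moments. It would be interesting to replace the covariance in (2) by a quantile-based scale in high dimensions too.

## A. Complete analysis of high-dimensional location estimation

### A.1 Definitions

Dividing all samples and estimates by $r$ replaces $\Sigma$ by $\Sigma/r^2$ and $\mathcal I_R$ by $r^2\mathcal I_R$. This commutes with Algorithm 1 and preserves the statements of Theorems 1.1 and 3.1. We therefore take $r=1$, and throughout the appendix we abbreviate

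$$
s=s_R,\qquad\mathcal I=\mathcal I_R,\qquad\kappa=1+\|\Sigma\|.
$$

Let $X=Y+Z$, where $Y\sim f$ and $Z\sim\mathcal N(0,I_d)$ are independent.

### A.2 Properties of the smoothed score

We first record what Tweedie's formula says about the unshifted score.

**Lemma A.1.** *We have $s(X)=-\mathbb E[Z\mid X]$. For $u\in\mathbb R^d$ and even $p\ge2$, the variable $a=\langle u,s(X)\rangle$ satisfies*

$$
\mathbb Ea=0,\qquad\|a\|_{L^2}=\|u\|_{\mathcal I},\qquad\|a\|_{L^p}\le\sqrt p\,\|u\|.
$$

*Moreover $\|u\|\le\sqrt\kappa\,\|u\|_{\mathcal I}$, so $\mathcal I$ is invertible.*

*Proof.* Let $\varphi$ be the standard Gaussian density. Then $f_R(x)=\mathbb E\,\varphi(x-Y)$ and $\nabla f_R(x)=-\mathbb E[(x-Y)\varphi(x-Y)]$. By Bayes' rule, $\nabla f_R(x)/f_R(x)=-\mathbb E[Z\mid X=x]$.

Hence $\mathbb Ea=0$, and Jensen's inequality gives $\|a\|_{L^p}\le\|\langle u,Z\rangle\|_{L^p}\le\sqrt p\,\|u\|$. The $L^2$ identity is the definition of $\mathcal I$. Finally, $X$ has covariance $\Sigma+I_d$, so Cauchy–Schwarz gives the Cramér–Rao inequality

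$$
\|u\|^2=\mathbb E\big[\langle u,Z\rangle\langle u,X-\mathbb EX\rangle\big]=-\mathbb E\big[a\,\langle u,X-\mathbb EX\rangle\big]\le\|u\|_{\mathcal I}\sqrt\kappa\,\|u\|.\qquad∎
$$

The next lemma handles both sources of error from Section 3.

**Lemma A.2 (Shifted score).** *Let $\|\epsilon\|\le1$ and $\mu=\mathbb E\,s(X-\epsilon)$. For every $u\in\mathbb R^d$,*

$$
|\langle u,\mu-\mathcal I\epsilon\rangle|\le\|u\|_{\mathcal I}\,\|\epsilon\|^2. \tag{I}
$$

*If $h:=\|u\|+\|\epsilon\|\le\frac14$, then also*

$$
\log\mathbb E\,e^{\langle u,\,s(X-\epsilon)-\mu\rangle}\le\tfrac12\big(1+8\sqrt\kappa\,h\big)\|u\|_{\mathcal I}^2. \tag{II}
$$

*Proof.* Put $a=\langle u,s(X)\rangle$, $W=\langle\epsilon,Z\rangle$ and $\Lambda=e^{-W-\|\epsilon\|^2/2}$. Weighting by $\Lambda$ turns the law of $(Y,Z)$ into the law of $(Y,Z-\epsilon)$. Therefore

$$
\langle u,\mu\rangle=\mathbb E[\Lambda a],\qquad\mathbb E\,e^{\langle u,s(X-\epsilon)\rangle}=\mathbb E[\Lambda e^a].
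$$

**Part (I).** Lemma A.1 gives $\mathbb Ea=0$ and, by conditioning on $X$, $\mathbb E[aW]=-\langle u,\mathcal I\epsilon\rangle$. Thus

$$
\langle u,\mu-\mathcal I\epsilon\rangle=\mathbb E[a(\Lambda-1+W)].
$$

Since $\mathbb E\Lambda=1$, $\mathbb E\Lambda^2=e^{\|\epsilon\|^2}$ and $\mathbb E[\Lambda W]=-\|\epsilon\|^2$, we have

$$
\mathbb E(\Lambda-1+W)^2=e^{\|\epsilon\|^2}-1-\|\epsilon\|^2\le\|\epsilon\|^4.
$$

Cauchy–Schwarz gives (I).

**Part (II).** Put $V=|a|+|W|$. Taylor's theorem gives $e^a\le1+a+\frac12a^2e^{|a|}$, and $\Lambda\le e^{|W|}$. Hence

$$
\mathbb E[\Lambda e^a]\le1+\langle u,\mu\rangle+\tfrac12\|u\|_{\mathcal I}^2+\tfrac12\mathbb E\big[a^2(e^V-1)\big]. \tag{3}
$$

By Lemma A.1, $\|V\|_{L^p}\le h\sqrt p$ for even $p$. As $k!\ge k^{k/2}$,

$$
\|e^V-1\|_{L^4}\le\sum_{k\ge1}\frac{\|V\|_{L^{4k}}^k}{k!}\le\sum_{k\ge1}(2h)^k\le4h.
$$

Hölder's inequality and Lemma A.1 then give

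$$
\mathbb E\big[a^2(e^V-1)\big]\le\|a\|_{L^2}\|a\|_{L^4}\|e^V-1\|_{L^4}\le\|u\|_{\mathcal I}\cdot2\|u\|\cdot4h\le8\sqrt\kappa\,h\,\|u\|_{\mathcal I}^2.
$$

Substitute this into (3) and use $\log z\le z-1$. ∎

### A.3 Local MLE

Combining Lemma A.2 with Corollary 4.1 bounds the error of the Newton step.

**Lemma A.3 (Local MLE).** *Let $\ell>0$ and $0<\eta\le\frac18$. Put $D=d_{\rm eff}(T)$ and $\tau=\sqrt{(D+\ell)/N}$. Run Algorithm 1 on $N$ samples from a fixed initial estimate $\lambda_1=\lambda+\epsilon$, and suppose that*

$$
6\kappa\tau\le\eta,\qquad\|\epsilon\|^2\le\eta\tau. \tag{4}
$$

*Then, with probability at least $1-2e^{-\ell}$,*

$$
\sqrt N\,\|\hat\lambda-\lambda\|_M\le(1+9\eta)\left(\sqrt{\operatorname{Tr}(T)}+\sqrt{2\|T\|\ell}\right).
$$

*Proof.* By (4), $\sqrt\kappa\,\|\epsilon\|\le\eta$, so Lemma A.2 applies. The vectors $X_i=x_i'-\lambda$ are independent copies of $X$. We have $\sqrt N\,M^{1/2}(\lambda-\hat\lambda)=\beta+\xi$, where

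$$
\beta=\sqrt N\,M^{1/2}\mathcal I^{-1}(\mu-\mathcal I\epsilon),\qquad\xi=\frac1{\sqrt N}\sum_{i=1}^NM^{1/2}\mathcal I^{-1}\big(s(X_i-\epsilon)-\mu\big).
$$

Given $v\in\mathbb R^d$, put $u=\mathcal I^{-1}M^{1/2}v/\sqrt N$, so that $\|u\|_{\mathcal I}=\|v\|_T/\sqrt N$.

By (I), $\langle v,\beta\rangle=N\langle u,\mu-\mathcal I\epsilon\rangle\le\sqrt N\,\eta\tau\|v\|_T$. Maximizing over unit vectors $v$ gives

$$
\|\beta\|\le\eta\sqrt{\operatorname{Tr}(T)+\|T\|\ell}. \tag{5}
$$

Next put $A=(1+16\eta)T$, and suppose that $\|v\|_A\le6\sqrt{D+\ell}$. Then $\|u\|_{\mathcal I}\le6\tau$, so $\sqrt\kappa\,\|u\|\le6\kappa\tau\le\eta$ by Lemma A.1. Thus $h=\|u\|+\|\epsilon\|$ satisfies $h\le\sqrt\kappa\,h\le2\eta\le\frac14$. Independence and (II) give

$$
\log\mathbb E\,e^{\langle v,\xi\rangle}\le\tfrac N2(1+16\eta)\|u\|_{\mathcal I}^2=\tfrac12\|v\|_A^2.
$$

Since $d_{\rm eff}(A)=D$ and $\sqrt{1+16\eta}\le1+8\eta$, Corollary 4.1 shows that, with probability at least $1-2e^{-\ell}$,

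$$
\|\xi\|\le(1+8\eta)\left(\sqrt{\operatorname{Tr}(T)}+\sqrt{2\|T\|\ell}\right).
$$

Adding (5) finishes the proof. ∎

### A.4 Global MLE

It remains to check that (2) implies (4).

*Proof of Theorem 1.1.* Put

$$
\ell=\log\frac4\delta,\qquad\eta=\frac1{18\gamma},\qquad m=\lfloor n/\gamma\rfloor,\qquad N=n-m.
$$

Let $D$ and $\tau$ be as in Lemma A.3, and put $Q=\ell+D+d_{\rm eff}(\Sigma)^2/D$. Because $\|\Sigma\|\ge r^2=1$, we have $\kappa\le2\|\Sigma\|$. So (2) gives

$$
\kappa\sqrt{Q/n}\le\frac{2}{\sqrt{c_0}\,\gamma^2}. \tag{6}
$$

As $N\ge n/2$, we have $\tau\le\sqrt{2Q/n}$. Hence the first condition in (4) holds when $c_0$ is large.

For large $c_0$ we also have $m\ge n/(2\gamma)\ge c_2\ell$, so Theorem 3.1 applies. Cauchy–Schwarz gives $d_{\rm eff}(\Sigma)+\ell\le\sqrt{Q(D+\ell)}$. With probability at least $1-\delta/2$, it follows from these facts and (6) that

$$
\|\lambda_1-\lambda\|^2\lesssim\frac{\gamma\kappa\,(d_{\rm eff}(\Sigma)+\ell)}{n}\le\gamma\kappa\sqrt{Q/n}\;\tau\le\frac{2\tau}{\sqrt{c_0}\,\gamma}.
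$$

This gives the second condition in (4) when $c_0$ is large.

Condition on any such $\lambda_1$. The remaining $N$ samples and their added noise are independent of it, so Lemma A.3 applies with failure probability $2e^{-\ell}=\delta/2$. The total failure probability is therefore at most $\delta$. Finally, $N\ge(1-1/\gamma)n$ and $\gamma\ge2$ give

$$
(1+9\eta)\sqrt{\frac nN}\le\left(1+\frac1{2\gamma}\right)\left(1+\frac1\gamma\right)\le1+\frac2\gamma.\qquad∎
$$
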